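# Proximal Shamanskii-Type Methods with Optimal Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible order of convergence for convex composite optimization with one gradient per iteration and one Hessian every $n$ iterations. The proximal Shamanskii method of Adler, Hu and Lin has order $n+1$ per Hessian. Under the same assumptions and with the same number of evaluations, moving the point where the Hessian is computed raises this order to $\frac12\big(n+2+\sqrt{(n+2)^2-8}\big)$, which is larger for every $n\ge2$. A globally convergent variant with secant corrections and inexact subproblems needs only quadratic growth. Its order is the spectral radius of an explicit $2\times2$ matrix, and grows exponentially in $n$ when the dimension of the active set is fixed. We prove a matching lower bound for all deterministic methods, for every $n$ and in every dimension.

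## I. Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\tag{1}$$
where $f$ is convex with a Lipschitz Hessian and $r$ is proper, closed and convex. Typical choices of $r$ are the indicator of a polyhedron in model predictive control and the $\ell_1$-norm in sparse regression.

The proximal Newton method solves (1) at a quadratic local rate [15], but it needs a new Hessian at each step. Following Shamanskii [20], Adler, Hu and Lin [2] keep each Hessian for $n$ steps. Their main local theorem gives order $(n+1)^{1/n}$ per iteration when $\nabla^2f$ is invertible at the solution. This leaves a basic question:

> *What is the highest order attainable with one Hessian per $n$ gradients?*

We answer it in three steps.

1. Evaluating the Hessian at a point predicted with the previous Hessian gives order $\Lambda_n^{1/n}$, where
$$\Lambda_n=\tfrac12\Big(n+2+\sqrt{(n+2)^2-8}\Big).$$
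The assumptions, constants and convergence radius are those of [2], and $\Lambda_n>n+1$ for all $n\ge2$.
2. Adding weighted secant corrections gives order $\Lambda(n,s)^{1/n}$, defined in (6) below. Here $s\le d$ is the *active dimension*, which the method need not know. We have $\Lambda(n,s)\ge\max\{\Lambda_n,\tau_s^n\}$, where $\tau_s>1$ solves $\tau^{s+1}=\tau^s+1$. The Hessian at the solution may be singular.
3. No deterministic method can guarantee an order above $\Lambda(n,s)^{1/n}$.

We also find the optimal order when the Hessian must be evaluated at the same point as a gradient.

**Related works:** Later work on reusing Hessians has mainly concerned global complexity [7, 8]. For unconstrained convex problems, Zhang et al. [22] show that $\tilde\Theta(n+n^{1/7}\epsilon^{-2/7})$ iterations are necessary and sufficient. Alphonse et al. [3] prove superlinear convergence with lazy Hessians under semismoothness. To our knowledge, $(n+1)^{1/n}$ has remained the best local order for (1) under this budget.

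Several of our ingredients have precedents. King [14] and Werner [21] use the old Jacobian to predict a point and evaluate the new Jacobian at a midpoint. Their order $1+\sqrt2$ requires one more derivative than we assume. For smooth equations, $\tau_d$ is the classical order of the sequential secant method, provided the steps are in general position or are modified to be so [13, 16, 17]. Weighted least-squares secant matrices appear in [4], symmetric regularized ones in [19], and secant updates between periodic Hessians in [6]. We avoid general position by telescoping determinants, a device borrowed from online regression [1]. Building a hard function by successive perturbations goes back to Brent, Winograd and Wolfe [5] in one dimension.

**Organization:** Section II fixes the assumptions and the oracle model. Section III describes the two methods and Section IV states the results. Section V gives examples and Section VI concludes. Proofs are in the appendix.

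## II. Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_B^2=x^\top Bx$. The closed ball of radius $\delta$ around $x$ is $\mathbb B_\delta(x)$. We fix a minimizer $x^*$ and put $F^*=F(x^*)$, $H^*=\nabla^2f(x^*)$ and $e_t=\|x_t-x^*\|$.

**Problem class:** Assumptions 1 and 2 are those of [2]. As there, scaled proximal mappings of $r$ are taken to be computable.

**Assumption 1.** The function $r$ is proper, closed and convex. The function $f$ is convex, with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian.

**Assumption 2.** $H^*$ is invertible. We then fix $m,\delta>0$ with $\nabla^2f\succeq mI$ on $\mathbb B_\delta(x^*)$.

Our second method needs only the following consequence of Assumption 2.

**Assumption 3.** There are $\mu,\delta>0$ with $F(x)\ge F^*+\frac\mu2\|x-x^*\|^2$ on $\mathbb B_\delta(x^*)$.

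**Definition 1.** Let $1\le s\le d$. The problem has *active dimension at most $s$* if there are an $s$-dimensional subspace $\mathcal T$ and constants $\kappa,\delta'>0$ such that
$$\operatorname{dist}(x-x^*,\mathcal T)\le\kappa\|x-x^*\|^2\tag{2}$$
whenever $\|x-x^*\|\le\delta'$ and $\operatorname{dist}(0,\partial F(x))\le\delta'$.

This always holds with $s=d$, so it imposes no restriction.

**Oracle model:** We count evaluations of $f$ and its derivatives.

**Definition 2.** An *$n$-lazy method* knows $r$ and chooses each query as a deterministic function of the previous answers. At iteration $t\ge0$ it queries $x_t$ and receives $f(x_t)$ and $\nabla f(x_t)$. If $t=kn$, it then queries a point $y_k$ and receives $f(y_k)$ and $\nabla^2f(y_k)$.

**Definition 3.** Iterates converging to $x^*$ have *order at least $p$* if $\liminf_{t\to\infty}(\log(1/e_t))^{1/t}\ge p$. We call $p^n$ the order *per Hessian*.

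## III. Algorithm

### A. Look-ahead proximal Shamanskii method

For $B\succ0$, let
$$N(x,B)=\operatorname*{argmin}_z\Big\{\nabla f(x)^\top(z-x)+\tfrac12\|z-x\|_B^2+r(z)\Big\}.$$
The method of [2] evaluates the new Hessian at $x_{kn}$. Once $\nabla f(x_{kn})$ is known, however, the old Hessian already yields a much better estimate of $x^*$. A Hessian taken at that estimate still gives a quadratic step from $x_{kn}$, and it is more accurate for the next $n-1$ steps.

> **Algorithm 1** (look-ahead method). Input: $n\ge1$ and $x_0$.
>
> For $t=0,1,\dots$, with $k=\lfloor t/n\rfloor$:
> 1. If $t=kn$, set $y_k=N(x_t,H_{k-1})$ (with $y_0=x_0$) and $H_k=\nabla^2f(y_k)$.
> 2. Set $x_{t+1}=N(x_t,H_k)$.

The numbers of gradients, Hessians and factorizations are the same as in [2]. Each cycle solves one more subproblem, with a matrix that is already factorized.

### B. Inexact method with secant corrections

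Let $x^+=N(x,\ell I)$ be the proximal gradient point and $G(x)=\ell(x-x^+)$ the composite gradient. The forward–backward envelope [18] is
$$\Phi(x)=f(x)+\nabla f(x)^\top(x^+-x)+\tfrac\ell2\|x^+-x\|^2+r(x^+).$$
Fix $\eta\ge0$. To compute the *safeguarded step* $T(x,B)$, find a trial point $z$ with
$$\operatorname{dist}\big(0,\ \nabla f(x)+B(z-x)+\partial r(z)\big)\le\eta\|G(x)\|^2.\tag{3}$$
Return $z$ if $F(z)\le\frac12(F(x)+\Phi(x))$, and return $x^+$ otherwise.

We correct $H_k$ using the gradients of the current cycle. For $kn<t\le(k+1)n$, put
$$\omega_k=\|x_{kn+1}-y_k\|+\|G(x_{kn+1})\|,\quad p_j=\frac{x_{j+1}-x_j}{\|x_{j+1}-x_j\|^2},\quad q_j=\frac{\nabla f(x_{j+1})-\nabla f(x_j)}{\|x_{j+1}-x_j\|^2}.$$
Let $S_t$ minimize
$$\mathcal L_t(S)=\omega_k^{-2}\|S-H_k\|_F^2+\sum_{kn<j<t}\|Sp_j-q_j\|^2$$
over symmetric matrices. Equivalently, $S_tV_t+V_tS_t=W_t+W_t^\top$, where
$$V_t=\omega_k^{-2}I+\sum_{kn<j<t}p_jp_j^\top,\qquad W_t=\omega_k^{-2}H_k+\sum_{kn<j<t}q_jp_j^\top.$$
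With $\beta_t$ the least nonnegative number such that $S_t+\beta_tV_t^{-1/2}\succeq0$, set
$$B_t=S_t+(1+\beta_t)V_t^{-1/2}\succ0.\tag{4}$$

> **Algorithm 2** (inexact look-ahead secant method). Input: $n\ge1$, $\eta\ge0$ and $x_0\in\operatorname{dom}r$.
>
> For $t=0,1,\dots$:
> 1. If $G(x_t)=0$, stop.
> 2. If $t=kn$, set $y_k=T(x_t,B_t)$ (with $y_0=x_0$), $H_k=\nabla^2f(y_k)$ and $x_{t+1}=T(x_t,H_k+\|G(x_t)\|I)$.
> 3. Otherwise set $x_{t+1}=T(x_t,B_t)$.

The matrix $B_{kn}$ is built from $H_{k-1}$, so step 2 is explicit. If the method stops, we regard all later points as equal to $x^*$.

## IV. Convergence results

The upper and lower bounds involve the same sequence of exponents. Given $n,s\ge1$, put $a_0=1$, $h_{-1}=0$ and $a_t=0$ for $t<0$. For $t,k\ge0$ define
$$g_t=\max\{a_{t-s},\,h_{\lceil t/n\rceil-1}\},\qquad h_k=a_{kn}+g_{kn},\qquad a_{t+1}=\begin{cases}2a_t,&n\mid t,\\ a_t+g_t,&n\nmid t.\end{cases}\tag{5}$$
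The numbers $a_t$ and $h_k$ will measure the accuracy of $x_t$ and $y_k$.

Let $P_j=0$ for $j\le0$, $P_1=1$ and $P_{j+1}=P_j+P_{j-s}$ for $j\ge1$. Define $\Lambda(n,s)$ as the spectral radius of
$$M=\begin{pmatrix}2P_n&P_{n+s}-P_n\\ 2P_{n+1}&P_{n+s+1}-P_{n+1}\end{pmatrix}.\tag{6}$$
Lemma 1 in the appendix shows that $a_t^{1/t}\to\Lambda(n,s)^{1/n}$, and that $\Lambda(n,s)=\Lambda_n$ for $s\ge n$.

We begin with Algorithm 1, whose guarantee does not depend on the dimension.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\theta=3\rho/(2m)$, and define $a_t$ by (5) with $s=n$. If $e_0\le\min\{\delta,1/\theta\}$, then Algorithm 1 is well defined and*
$$\theta e_t\le(\theta e_0)^{a_t}\qquad\text{for all }t\ge0.$$
*If $\theta e_0<1$, the order is at least $\Lambda_n^{1/n}$.*

**Remark 1.** The theorem of [2] has the same hypotheses and the exponent $(n+1)^k(l+1)$ at $t=kn+l$. The number $\Lambda_n$ is the larger root of $\lambda^2-(n+2)\lambda+2$. This polynomial equals $1-n$ at $\lambda=n+1$, so $\Lambda_n>n+1$ for $n\ge2$. For $n=2$, the exponents after successive cycles are $3,10,34,116$ instead of $3,9,27,81$.

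The next theorem weakens the regularity assumption and exploits the active dimension.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let the active dimension be at most $s$. Then Algorithm 2 has the following properties.*

1. *There is $\theta>0$, depending only on the problem, $n$ and $\eta$, such that if $\theta e_0\le1$, then every trial point is accepted and $\theta e_t\le(\theta e_0)^{a_t}$ for all $t$.*
2. *From every $x_0\in\operatorname{dom}r$, the iterates converge to $x^*$ with order at least $\Lambda(n,s)^{1/n}$, and only finitely many trial points are rejected.*

**Remark 2.** No linear independence of the steps is assumed or enforced. When all trial points are accepted, $f$ is evaluated only at the points $x_t$ and $y_k$. Near $x^*$, Algorithm 2 with a deterministic subproblem solver therefore coincides with an $n$-lazy method.

We now show that these exponents cannot be improved.

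**Theorem 3.** *Let $n,s\ge1$ and $\alpha\in(0,1]$. Suppose that either*

- *(a) $d\ge s$ and $r=r_\star$, an explicit convex function depending only on $s$ and $d$ (Appendix C); or*
- *(b) $d\ge s+1$ and $r=0$.*

*For all sufficiently small $\epsilon>0$ and every $n$-lazy method started at $x_0=0$, there is a function $f$ with $\frac34I\preceq\nabla^2f\preceq\frac54I$ and 1-Lipschitz Hessian such that*
$$e_0\le2\epsilon\qquad\text{and}\qquad e_t\ge\tfrac12\,\epsilon^{(1+\alpha)a_t}\quad\text{for all }t\ge0.$$
*In case (a), the active dimension is at most $s$.*

**Remark 3.** A single $f$ serves for all $t$, so $\limsup_t(\max\{0,\log(1/e_t)\})^{1/t}\le\Lambda(n,s)^{1/n}$. By Theorem 2 and case (a), the optimal worst-case order for active dimension at most $s$ is **exactly $\Lambda(n,s)^{1/n}$**. For the class defined by Assumptions 1 and 2 in $\mathbb R^d$, it is $\Lambda(n,d)^{1/n}$. In particular, Algorithm 1 is optimal on that class when $n\le d$. By case (b), it is optimal even for smooth unconstrained problems when $n<d$.

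Some oracles return the Hessian only together with the gradient at the same point. The last theorem covers this model.

**Theorem 4.** *Impose $y_k=x_{kn}$ in Definition 2 and Algorithm 2, and replace the formula for $h_k$ in (5) by $h_k=a_{kn}$. Then Theorems 2 and 3 hold with $P_{n+s+1}$ in place of $\Lambda(n,s)$. Thus the optimal order per Hessian in this model is $P_{n+s+1}$. It equals $n+1$ if $n\le s+1$ and is larger otherwise.*

## V. Examples

**Sparse regression.** Let $r=c\|\cdot\|_1$ with $c>0$. Suppose $x$ is close to $x^*$ and $\xi\in\partial F(x)$ is small. Then $\xi-\nabla f(x)\in\partial r(x)$ is close to $-\nabla f(x^*)$, which forces $x_i=0$ whenever $|\nabla_if(x^*)|<c$. So the active dimension is at most the number of indices with $|\nabla_if(x^*)|=c$, or 1 if there are none. Strict complementarity is not needed.

**Polyhedral constraints.** Let $r$ be the indicator of a polyhedron. A small perturbation of a linear objective cannot enlarge its optimal face. The same argument therefore bounds the active dimension by that of the face minimizing $\nabla f(x^*)^\top x$, or by 1 if the face is a point.

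**Curved active sets.** Condition (2) also holds when nearly stationary points lie on a $C^2$ manifold through $x^*$, with $\mathcal T$ its tangent space. Identification results such as [12] provide such manifolds.

The table lists orders per Hessian. The entries are computed from (6) and are not experimental measurements.

| | $n=2$ | $n=3$ | $n=10$ | $n=20$ |
|---|---|---|---|---|
| Proximal Shamanskii [2] | 3 | 4 | 11 | 21 |
| Algorithm 1, any dimension | 3.41 | 4.56 | 11.83 | 21.91 |
| Algorithm 2, $s=5$ | 3.41 | 4.56 | 24.26 | 290.76 |
| Algorithm 2, $s=2$ | 3.41 | 4.83 | 70.23 | 3211.03 |

## VI. Conclusions

With one Hessian every $n$ iterations, the optimal order for convex composite optimization is $\Lambda(n,s)^{1/n}$. It exceeds the Shamanskii order for every $n\ge2$. Optimality here concerns oracle calls, and it does not account for the cost of the subproblems or of forming (4). The lower bound does not cover randomized methods or nonperiodic Hessian schedules.

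## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *The sequences (5) satisfy the following.*

1. *$a_{t+1}\ge a_t+a_{t-s}$, $\ 0\le g_t\le a_t$, and $a_{kn}\le h_k\le a_{kn+1}$.*
2. *For $kn<t\le(k+1)n$, we have $g_t=h_k$ if $t-s\le kn$, and $g_t=a_{t-s}$ otherwise.*
3. *$a_t\ge\tau_s^{t-s}$ and $a_t^{1/t}\to\Lambda(n,s)^{1/n}$.*
4. *$\Lambda(n,s)\ge\max\{\Lambda_n,\tau_s^n\}$, and $\Lambda(n,s)=\Lambda_n$ for $s\ge n$.*

*Proof.* Item 1 follows by induction on $t$. It implies item 2 and the bound $a_t\ge\tau_s^{t-s}$.

Fix $k$. Put $c_j=h_k$ for $j\le0$, $c_j=a_{kn+j}$ for $1\le j\le n$, and $c_{n+1}=h_{k+1}$. Then $c_1=2a_{kn}$, and item 2 gives $c_{j+1}=c_j+c_{j-s}$ for $1\le j\le n$. Hence
$$c_j=2P_j\,a_{kn}+(P_{j+s}-P_j)\,h_k,\qquad 1-s\le j\le n+1,\tag{7}$$
because both sides satisfy the same recurrence and agree for $1-s\le j\le1$. So $M$ maps $(a_{kn},h_k)^\top$ to $(a_{(k+1)n},h_{k+1})^\top$.

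For $n\ge2$ the entries of $M$ are positive, and the limit in item 3 follows from Perron's theorem and the monotonicity of $a_t$. For $n=1$ we have $a_t=2^t$ and $\Lambda(1,s)=2$.

If $s\ge n$, then $M=\left(\begin{smallmatrix}2&n-1\\2&n\end{smallmatrix}\right)$, whose spectral radius is $\Lambda_n$. Finally, induction in (5) shows that $a_t$ is nonincreasing in $s$. This proves item 4. ∎

**Proof of Theorem 1.** We use the one-step estimate of [2]. Let $y\in\mathbb B_\delta(x^*)$, $H=\nabla^2f(y)$ and $z=N(x,H)$. We have $-\nabla f(x)-H(z-x)\in\partial r(z)$ and $-\nabla f(x^*)\in\partial r(x^*)$. Monotonicity of $\partial r$ gives
$$m\|z-x^*\|\le\|\nabla f(x)-\nabla f(x^*)-H(x-x^*)\|\le\rho\|x-x^*\|\big(\|y-x^*\|+\tfrac12\|x-x^*\|\big).$$
Put $R=\theta e_0\le1$, and say that $x$ *has exponent $a$* if $\theta\|x-x^*\|\le R^a$. Points with exponent at least 1 lie in $\mathbb B_\delta(x^*)$. By the estimate above, if $x$ and $y$ have exponents $a,h\ge1$, then $z$ has exponent $a+\min\{a,h\}$.

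Both $x_0$ and $y_0$ have exponent $1=a_0=h_0$. Suppose $x_{kn}$ and $y_k$ have exponents $a_{kn}$ and $h_k$. Since $h_k\ge a_{kn}$, the point $x_{kn+1}$ has exponent $2a_{kn}$. Since $h_k\le2a_{kn}$, each further step with $H_k$ adds $h_k$ to the exponent, including the step that produces $y_{k+1}$. By Lemma 1(2), this is recursion (5) with $s=n$. The order follows from Lemma 1(3) and 1(4). ∎

### B. Proof of Theorem 2

In this subsection, $C$ denotes positive constants depending only on the problem, $n$ and $\eta$.

Smoothness of $f$, strong convexity of the model defining $\Phi$, and convexity of $f$ give
$$F(x^+)\le\Phi(x)\le\min\Big\{F(x)-\tfrac1{2\ell}\|G(x)\|^2,\ \ F^*+\tfrac\ell2\|x-x^*\|^2\Big\}.\tag{8}$$
We also need the error bound (see [9])
$$\|x-x^*\|/C\le\|G(x)\|\le2\ell\|x-x^*\|,\qquad x\in\mathbb B_\delta(x^*).\tag{9}$$
Its upper half holds because $x\mapsto x^+$ is nonexpansive and fixes $x^*$. For the lower half, $G(x)+\nabla f(x^+)-\nabla f(x)$ belongs to $\partial F(x^+)$ and has norm at most $2\|G(x)\|$. Convexity and Assumption 3 then give $\|x^+-x^*\|\le4\|G(x)\|/\mu$.

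**Lemma 2.** *There is $\gamma_0>0$ with the following property. Let $x\in\operatorname{dom}r$ satisfy $0<e:=\|x-x^*\|\le\gamma_0$, and let $B\succ0$ satisfy $\|B-H^*\|\le\gamma_0$. Then every $z$ satisfying (3) is accepted and satisfies (2). Moreover,*
$$\|z-x^*\|\le e/2,\qquad\|z-x^*\|\le C\big(\|(B-H^*)(z-x)\|+e^2\big).$$

*Proof.* Consider the convex function
$$Q(u)=\nabla f(x^*)^\top u+\tfrac12\|u\|_B^2+r(x^*+u)-r(x^*).$$
Taylor's theorem gives $Q(u)\ge F(x^*+u)-F^*-\frac{\gamma_0}2\|u\|^2-\frac\rho6\|u\|^3$. Take $\gamma_0\le\mu/4$ and $\delta_1=\min\{\delta,3\mu/(4\rho)\}$. Then $Q(u)\ge\frac\mu4\|u\|^2$ for $\|u\|\le\delta_1$. Since $Q(0)=0$, convexity gives $Q(u)\ge\frac\mu4\|u\|\min\{\|u\|,\delta_1\}$ for all $u$.

Let $\xi$ be the least-norm element of the set in (3), so that $\|\xi\|\le Ce^2$ by (9). With $u=z-x^*$,
$$\xi':=\xi-\nabla f(x)+\nabla f(x^*)+B(x-x^*)\in\partial Q(u).$$
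Hence $Q(u)\le\|\xi'\|\|u\|$, and
$$\tfrac\mu4\min\{\|u\|,\delta_1\}\le\|(B-H^*)(x-x^*)\|+Ce^2\le C\gamma_0e.$$
For small $\gamma_0$, the minimum is $\|u\|$ and $\|u\|\le e/2$. The second claimed bound follows from $\|(B-H^*)(x-x^*)\|\le\|(B-H^*)(z-x)\|+\gamma_0\|u\|$ by absorbing the last term.

The vector $\xi+\nabla f(z)-\nabla f(x)-B(z-x)$ lies in $\partial F(z)$ and has norm at most $C\gamma_0e$. For small $\gamma_0$, condition (2) therefore applies to $z$, and
$$F(z)-F^*\le C\gamma_0e^2\le\tfrac\mu4e^2\le\tfrac12(F(x)-F^*).$$
Since $\Phi(x)\ge F^*$, the point $z$ is accepted. ∎

We next analyze one cycle. Fix $k$ and write $z_l=x_{kn+l}$ for $1\le l\le n$ and $z_{n+1}=y_{k+1}$. Put
$$\varepsilon_l=\|z_l-x^*\|,\qquad\bar e=\max\{e_{kn},\|y_k-x^*\|\},\qquad E=\max\{\varepsilon_1,\|y_k-x^*\|\},$$
and let $\varepsilon_l=E$ for $l\le0$.

**Lemma 3.** *There is $\gamma_1>0$ such that, if $\bar e\le\gamma_1$, the trial points for $z_1,\dots,z_{n+1}$ are accepted, $\varepsilon_1\le C\bar e^2$, and*
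$$\varepsilon_{l+1}\le\varepsilon_l/2,\qquad\varepsilon_{l+1}\le C\,\varepsilon_1\prod_{j=1}^l\varepsilon_{j-s}\qquad(1\le l\le n).\tag{10}$$

*Proof.* The claims are trivial after termination, so we consider only steps taken before it. We abbreviate the index $kn+l$ to $l$ in $p,q,V,S,B,\beta,\mathcal L$.

The matrix used to compute $z_1$ is within $(\rho+2\ell)\bar e$ of $H^*$. So Lemma 2 applies to $z_1$ and gives $\varepsilon_1\le C\bar e^2$ and $E\le\bar e$. By (9), $E/C\le\omega_k\le CE$.

**Step 1: accuracy of $B_l$.** Let $1\le l\le n$ and assume inductively that $\varepsilon_{j+1}\le\varepsilon_j/2$ for $1\le j<l$. For these $j$,
$$\varepsilon_j/2\le\|z_{j+1}-z_j\|\le3\varepsilon_j/2,\tag{11}$$
and therefore $\|H^*p_j-q_j\|\le\rho\varepsilon_j/\|z_{j+1}-z_j\|\le2\rho$. Also $\|H_k-H^*\|_F\le\sqrt d\,\rho E$. Thus $\mathcal L_l(H^*)\le C_0^2$ for a constant $C_0$.

The Pythagorean identity for least squares reads
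$$\mathcal L_l(H^*)=\mathcal L_l(S_l)+\|(S_l-H^*)V_l^{1/2}\|_F^2.$$
Hence $(S_l-H^*)^2\preceq C_0^2V_l^{-1}$. The matrix square root is operator monotone, so $H^*-S_l\preceq C_0V_l^{-1/2}$. As $H^*\succeq0$, this gives $\beta_l\le C_0$. It follows that, for all $u$,
$$\|(B_l-H^*)u\|\le(2C_0+1)\|u\|_{V_l^{-1}}\le C\omega_k\|u\|.\tag{12}$$
For small $\gamma_1$, Lemma 2 applies to $z_{l+1}$. This proves acceptance and $\varepsilon_{l+1}\le\varepsilon_l/2$, and closes the induction.

**Step 2: telescoping.** For the analysis only, define $p_n$ using $z_{n+1}-z_n$, and put $V_{n+1}=V_n+p_np_n^\top$. By Lemma 2, (11), (12) and the matrix determinant lemma,
$$\varepsilon_{j+1}\le C\varepsilon_j^2\big(1+\|p_j\|^2_{V_j^{-1}}\big)^{1/2}=C\varepsilon_j^2\Big(\frac{\det V_{j+1}}{\det V_j}\Big)^{1/2}.$$
Multiplying over $j=1,\dots,l$ and using $l\le n$ gives
$$\varepsilon_{l+1}\le C\,\varepsilon_1\Big(\prod_{j=1}^l\varepsilon_j\Big)\Big(\frac{\det V_{l+1}}{\det V_1}\Big)^{1/2}.\tag{13}$$

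**Step 3: the determinant.** Let $\sigma_1\ge\dots\ge\sigma_l$ be the singular values of $[p_1,\dots,p_l]$, padded with zeros if $l>d$. Then
$$\det V_{l+1}/\det V_1=\prod_{i=1}^l(1+\omega_k^2\sigma_i^2).$$
Replacing the last $i-1$ columns by zero is a change of rank at most $i-1$. Since $\|p_j\|\le2/\varepsilon_j$,
$$\sigma_i\le\sum_{j=1}^{l-i+1}\|p_j\|\le4/\varepsilon_{l-i+1}.$$
Every $z_j$ satisfies (2), so (11) gives $\operatorname{dist}(p_j,\mathcal T)\le5\kappa$. Hence $\sigma_i\le5\kappa\sqrt n$ for $i>s$. We use the first bound for $i\le s$ and the second for $i>s$. Since $\varepsilon_j\le E$, with equality for $j\le0$,
$$\Big(\frac{\det V_{l+1}}{\det V_1}\Big)^{1/2}\le C\prod_{j=l-s+1}^l\frac E{\varepsilon_j}.$$
Insert this in (13). Because $E^s\prod_{j=1}^l\varepsilon_j=\prod_{j=1-s}^l\varepsilon_j$, we obtain (10). ∎

**Proof of Theorem 2.** Let $\theta=\max\{1,C,1/\gamma_1\}$, with $C$ from Lemma 3, and let $R=\theta e_0\le1$. Suppose that $\theta e_{kn}\le R^{a_{kn}}$ and $\theta\|y_k-x^*\|\le R^{h_k}$, as holds for $k=0$.

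Then Lemma 3 applies and gives $\theta\varepsilon_1\le R^{2a_{kn}}$. Since $h_k\le2a_{kn}$, we also have $\theta E\le R^{h_k}$. In the notation of Lemma 1, this says that $\theta\varepsilon_j\le R^{c_j}$ for $j\le1$. By (10) and induction on $l$,
$$\theta\varepsilon_{l+1}\le(\theta\varepsilon_1)\prod_{j=1}^l(\theta\varepsilon_{j-s})\le R^{\,c_1+\sum_{j=1}^lc_{j-s}}=R^{c_{l+1}}.$$
This proves the bound throughout the cycle and establishes the hypothesis for $k+1$. Item 1 follows.

Now take any $x_0\in\operatorname{dom}r$. Whether or not the trial point is accepted, $F(T(x,B))\le\frac12(F(x)+\Phi(x))$. By (8),
$$F(x_{t+1})\le F(x_t)-\tfrac1{4\ell}\|G(x_t)\|^2,\qquad F(x_{t+1})-F^*\le\tfrac12(F(x_t)-F^*)+\tfrac\ell4e_t^2.$$
The first inequality gives $G(x_t)\to0$. By convexity and Assumption 3, the level sets of $F$ are bounded and $x^*$ is the only zero of the continuous map $G$. Hence $x_t\to x^*$, and the second inequality gives $F(x_t)\to F^*$. Since $F(y_k)\le F(x_{kn})$, we also have $y_k\to x^*$.

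So Lemma 3 applies for all large $k$ and gives $\|y_{k+1}-x^*\|\le e_{(k+1)n}$. The proof of item 1 used only $\|y_0-x^*\|\le e_0\le1/\theta$, and secant pairs are discarded at each new Hessian. We may therefore restart that proof at a large index $Kn$ with $\theta e_{Kn}<1$. This yields $\theta e_{Kn+t}\le(\theta e_{Kn})^{a_t}$, and Lemma 1(3) proves item 2. ∎

### C. Proof of Theorem 3

In case (a) it suffices to treat $d=s$. For $d>s$, extend $r_\star$ by $+\infty$ outside $\mathbb R^s\times\{0\}$, and add to $f$ half the squared norm of the remaining coordinates. Any method for the extended problem induces one in $\mathbb R^s$ whose errors are no larger.

From now on, $C$ and all implied constants depend only on $d$. Let $\mathcal F$ be the class of functions $f$ with $\|\nabla^2f-I\|\le\frac14$ and 1-Lipschitz Hessian.

Let $v_1,v_2,\dots$ run periodically through a finite $\frac15$-net of the unit sphere. For unit vectors $u,u'$, every period contains a $v_k$ with $|v_k^\top u|\ge\frac12$ and $|v_k^\top u'|\ge\frac12$. Indeed, choose the sign of $u'$ so that $u^\top u'\ge0$, and take a net point nearest to their unit bisector. With $\nu_k=2^{-k^2}$, define
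$$r_\star(x)=\tfrac12\|x\|^2+\sum_{k\ge1}2^{-k}\nu_k^2\Big(1-\cos\frac{v_k^\top x}{\nu_k}\Big).$$
This function is $C^2$ and satisfies $0\preceq\nabla^2r_\star\preceq2I$. Its oscillations prevent a path of minimizers from staying close to any hyperplane, as the next lemma shows.

**Lemma 4.** *Let $f\in\mathcal F$, let $q$ be a unit vector, and let $\zeta(\sigma)$ minimize $f(x)+r(x)-\sigma q^\top x$. Let $\Pi$ be a hyperplane with unit normal $w$. In case (b), assume $|q^\top w|\ge1/\sqrt2$. Then, for every $\sigma>0$ below a threshold depending only on $d$, some $\sigma'\in[0,\sigma/2]$ satisfies*
$$\operatorname{dist}(\zeta(\sigma'),\Pi)\ge\sigma\exp\big(-C\sqrt{\log(1/\sigma)}\big).$$

*Proof.* Put $z=\zeta(0)$. Strong convexity gives $\|\zeta(\sigma)-z\|\le\frac43\sigma$.

In case (b), $\|\zeta(\sigma)-z-\sigma q\|\le\frac14\|\zeta(\sigma)-z\|\le\sigma/3$. Hence $|w^\top(\zeta(\sigma/2)-z)|\ge\sigma/6$, and one of these two points is at distance at least $\sigma/12$ from $\Pi$.

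In case (a), let $A=\nabla^2(f+r_\star)(z)$. Let $A_k$ be the same Hessian with the series restricted to indices $j<k$. Both matrices lie between $\frac34I$ and $\frac{13}4I$, and $\|A-A_k\|\le2^{1-k}$.

Let $k_0$ be the least index with $32\pi\nu_{k_0}\le\sigma/2$. Apply the net property to the directions of $A^{-1}q$ and $A^{-1}w$, whose norms are at least $\frac4{13}$. For small $\sigma$, it gives an index $k\ge k_0$, within one period of $k_0$, such that
$$|v_k^\top A_k^{-1}q|\ge\tfrac18,\qquad|v_k^\top A_k^{-1}w|\ge\tfrac18.\tag{14}$$

For $0\le\vartheta\le32\pi$, write $\zeta(\nu_k\vartheta)=z+\nu_k\xi(\vartheta)$, so that $\xi=O(1)$. Put $\varphi=v_k^\top z/\nu_k$. Subtracting the optimality conditions at $\zeta(\nu_k\vartheta)$ and $z$, and dividing by $\nu_k$, gives
$$\vartheta q=A_k\xi+2^{-k}\big(\sin(\varphi+v_k^\top\xi)-\sin\varphi\big)v_k+O(4^{-k}).\tag{15}$$
The error has two sources. The sum of $f$ and the terms $j<k$ has a $(2/\nu_{k-1})$-Lipschitz Hessian, which contributes $O(\nu_k/\nu_{k-1})$. The terms $j>k$ contribute $O(\nu_{k+1}/\nu_k)$. Both ratios are $O(4^{-k})$.

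By (15), $\xi=\vartheta A_k^{-1}q+O(2^{-k})$. Substituting this into the sine,
$$w^\top\xi(\vartheta)=(\text{affine in }\vartheta)-2^{-k}(v_k^\top A_k^{-1}w)\sin\big(\varphi+\vartheta\,v_k^\top A_k^{-1}q\big)+O(4^{-k}).$$
By (14), the phase sweeps an interval of length at least $4\pi$. Choose three equally spaced values of $\vartheta$ giving consecutive extrema of the sine. The second difference of $w^\top\xi$ at these values has modulus at least $2^{-k-1}-O(4^{-k})$. For large $k$, one of the three points $\zeta(\nu_k\vartheta)$ is therefore at distance at least $2^{-k}\nu_k/10$ from $\Pi$. The claim follows because $k\le\sqrt{\log_2(1/\sigma)}+C$. ∎

**Proof of Theorem 3.** List the queries in chronological order as $u_0=x_0$, $u_1=y_0$, $u_2=x_1,\dots$. Put $b_i=a_t$ if $u_i$ is the query $x_t$, and $b_i=h_k$ if it is the query $y_k$. By Lemma 1, $b_i$ is nondecreasing and $b_i\ge\tau_s^{\lfloor i/2\rfloor-s}$. Define
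$$L_i=\Big(1+\frac{\alpha i}{i+1}\Big)\log\frac1\epsilon,\qquad\epsilon_i=e^{-L_ib_i},$$
and, for $i\ge1$,
$$\Gamma_i=e^{-(L_i-L_{i-1})b_i/2},\qquad\sigma_i=\Gamma_i\,e^{-L_{i-1}b_i}.$$
Then $\epsilon_0=\epsilon$, $\ \epsilon_i=\Gamma_i\sigma_i$ and $\sigma_i\le\Gamma_i\epsilon_{i-1}$. Moreover,
$$\log\frac1{\Gamma_i}=\frac{\alpha\,b_i\log(1/\epsilon)}{2i(i+1)},\qquad\log\frac1{\sigma_i}\le2b_i\log\frac1\epsilon.$$
Since $b_i$ grows exponentially, $\sum_i\Gamma_i\to0$ as $\epsilon\to0$. For the same reason, with $C$ from Lemma 4 and $\epsilon$ small,
$$\Gamma_i\le\exp\big(-C\sqrt{\log(1/\sigma_i)}\big)\qquad\text{for all }i\ge1.\tag{16}$$

We construct functions $f_i\in\mathcal F$, with minimizers $z_i$ of $f_i+r$, and hyperplanes $\Pi_i$. Query $u_i$ is answered using $f_i$. Write $X_t=\{x_j:\max\{0,t-s+1\}\le j\le t\}$. We maintain three properties.

- **(P1)** $f_i$ and $f_{i-1}$ give the same answers to $u_0,\dots,u_{i-1}$, and $\|f_i-f_{i-1}\|_{C^3}\le C\Gamma_i$.
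- **(P2)** $\|z_i-z_{i-1}\|\le\epsilon_{i-1}/4$.
- **(P3)** $u_i\in\Pi_i$ and $\operatorname{dist}(z_i,\Pi_i)\ge\epsilon_i$. If $u_i$ is the query $x_t$, then $X_t\subset\Pi_i$.

For small $\epsilon$ we have $\epsilon_i\le\epsilon_{i-1}/2$, so (P2) and (P3) imply
$$\|u_j-z_i\|\ge\epsilon_j/2\qquad(j\le i).\tag{17}$$

To start, choose $z_0$ with $\|z_0\|=\epsilon$ and put $f_0(x)=\frac12\|x-z_0\|^2-\nabla r(z_0)^\top x$. Let $\Pi_0$ be the hyperplane through $0$ orthogonal to $z_0$.

Now let $i\ge1$. The earlier answers determine $u_i$. Let $x_t$ be the last gradient query before $u_i$, and put
$$z=z_{i-1},\qquad D_0=\tfrac12e^{-L_{i-1}a_t}.$$
Choose $\Pi_i$ through $u_i$ and the last $s-1$ earlier gradient queries in case (a), or the last $s$ in case (b). If there are fewer, use all of them. At most $d$ points are prescribed, so such a hyperplane exists. Let $w$ be its unit normal.

Fix a smooth cutoff $\chi$ with $\chi=1$ on $\mathbb B_{1/2}(0)$ and $\chi(x)=0$ for $\|x\|\ge1$. We build a perturbation $\phi$ that leaves all earlier answers unchanged.

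**Case I: $u_{i-1}$ is the gradient query $x_t$.** Here $b_i=a_t+g_t$. Put $R=\frac12e^{-L_{i-1}g_t}$, so that $R\ge D_0$ and $\sigma_i=4\Gamma_iD_0R$. Every earlier Hessian query, and every gradient query with index at most $t-s$, has $b_j\le g_t$. By (17), these points are at distance at least $R$ from $z$.

Let $\mathcal A$ be the affine hull of $X_t$. By (P3), $\operatorname{dist}(z,\mathcal A)\ge\epsilon_{i-1}=2D_0$. Let $w_0$ be the unit vector pointing to $z$ from its projection on $\mathcal A$. In case (a), take $q=w_0$. In case (b), $\mathcal A\subset\Pi_i$; orient $w$ so that $w^\top w_0\ge0$, and take $q=(w+w_0)/\|w+w_0\|$. Then $q^\top w\ge1/\sqrt2$ in case (b). In both cases $q$ is orthogonal to $\mathcal A$ and $q^\top(z-x_t)\ge D_0$. Set
$$D=\min\{R,\ q^\top(z-x_t)\},\qquad\phi(x)=-\frac{\sigma_i}{2D}\,\chi\Big(\frac{x-z}R\Big)\big(q^\top(x-z)+D\big)^2.$$
If $D<R$, the squared factor and its gradient vanish on $\mathcal A$. If $D=R$, then $\operatorname{dist}(z,\mathcal A)\ge R$. Either way, $\phi$ and $\nabla\phi$ vanish on $X_t$, so no earlier answer changes. Since $D_0\le D\le R$, we have $\|\nabla^3\phi\|\le C\sigma_i/(DR)\le C\Gamma_i$.

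**Case II: $u_{i-1}$ is the Hessian query $y_k$, and $t=kn$.** Here $b_i=2a_t$ and $\sigma_i=4\Gamma_iD_0^2$. By (17), all queries before $y_k$ are at distance at least $D_0$ from $z$. If $\|y_k-z\|\le D_0/2$, put $R=D_0$ and $c=y_k$. Otherwise put $R=D_0/2$ and $c=z$. With $q=w$, set
$$\phi(x)=-\sigma_i\,\chi\Big(\frac{x-z}R\Big)\,q^\top(x-c).$$
In both situations $\phi(y_k)=0$ and $\nabla^2\phi(y_k)=0$, so no earlier answer changes. Also $\|\nabla^3\phi\|\le C\sigma_i/R^2\le C\Gamma_i$.

**Choice of $f_i$.** In both cases $\phi$ is supported in a ball of radius at most $\frac12$, so $\|\phi\|_{C^3}\le C\Gamma_i$. As $\sum_j\Gamma_j$ is small, $f_{i-1}+\vartheta\phi\in\mathcal F$ for $0\le\vartheta\le1$. On $\mathbb B_{D_0/4}(z)$ we have $\nabla\phi(x)=-\sigma_i\psi(x)q$, where $\psi$ is continuous, $\psi\ge\frac34$ and $\psi(z)=1$.

Let $z(\vartheta)$ minimize $f_{i-1}+\vartheta\phi+r$. It depends continuously on $\vartheta$. Strong convexity and the bound $\sigma_i\le2\Gamma_iD_0$ give
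$$\|z(\vartheta)-z\|\le\tfrac43\sigma_i\le\tfrac14\min\{D_0,\epsilon_{i-1}\}.$$
Hence $z(\vartheta)=\zeta\big(\vartheta\sigma_i\psi(z(\vartheta))\big)$, where $\zeta$ is the path of Lemma 4 for $f_{i-1}$ and $q$. By continuity, the argument of $\zeta$ takes every value in $[0,\sigma_i/2]$. Lemma 4 and (16) therefore give a $\vartheta\in[0,1]$ with
$$\operatorname{dist}(z(\vartheta),\Pi_i)\ge\Gamma_i\sigma_i=\epsilon_i.$$
Setting $f_i=f_{i-1}+\vartheta\phi$ establishes (P1)–(P3).

**Passage to the limit.** By (P1), $f_i-f_0$ converges in $C^3$. The limit $f$ of the $f_i$ lies in $\mathcal F$ and reproduces every answer, so the method run on $f$ makes exactly the queries $u_i$. By strong convexity, $z_i$ converges to the minimizer $x^*$ of $f+r$. Property (P2) gives $e_0\le\frac32\epsilon$. Finally, (17) gives
$$\|u_i-x^*\|\ge\tfrac12\epsilon_i\ge\tfrac12\epsilon^{(1+\alpha)b_i}\qquad\text{for all }i.\qquad∎$$

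### D. Proof of Theorem 4

With $h_k=a_{kn}$, Lemma 1(1), Lemma 1(2) and the bound $a_t\ge\tau_s^{t-s}$ remain valid, and (7) holds for $j\le n$. Thus
$$a_{(k+1)n}=(P_n+P_{n+s})\,a_{kn}=P_{n+s+1}\,a_{kn}.$$
Summing the recurrence for $P$ gives $P_{n+s+1}=1+\sum_{j=1}^nP_j$. Since $P_j=1$ for $1\le j\le s+1$ and $P_j\ge2$ afterwards, the comparison with $n+1$ follows.

For the upper bound, Lemma 3 holds unchanged for $z_1,\dots,z_n$, because its proof does not depend on how $y_k$ was chosen. In the proof of Theorem 2, the bound required for $y_{k+1}$ is now the bound for $x_{(k+1)n}$, so $z_{n+1}$ is not needed.

For the lower bound, list only the queries $u_t=x_t$, with $b_t=a_t$, and include the Hessian in the answer at $x_{kn}$. After a query $x_t$ with $n\nmid t$, use Case I. Every earlier Hessian point $x_{jn}$ has exponent $a_{jn}=h_j\le g_t$, as that case requires. After a query $x_t$ with $n\mid t$, use Case II with $R=D_0/2$ and $c=z$. By (17), all earlier queries then lie outside the support of $\phi$. The rest of the proof is unchanged. ∎
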